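# A short proof of safety and convergence for generalized Nash equilibrium seeking via control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the distributed generalized Nash equilibrium (GNE) seeking dynamics of Meng, Li and Pavel, and give a short proof of their theorem that it keeps the coupled constraints satisfied and converges to the variational GNE. Both conclusions come from one observation: the look-ahead point $x+\dot x/\alpha$, where $\alpha$ is the barrier gain, is always feasible. Averaging this point over time gives safety, and inserting it in the variational inequality of the game gives convergence. The proof needs no equilibrium of the dynamics, optimal multiplier, set-invariance theorem or invariance principle. It also covers partial information and multi-integrator agents, and it lowers the required gain.

## 1 Introduction

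In a generalized Nash equilibrium (GNE) problem [7], the players interact through their constraints as well as their costs. Distributed algorithms for it are mostly of primal-dual type [4,13,15], and they enforce the shared constraints only in the limit. This is inadequate when the constraints describe the safe operation of a system.

Control barrier functions (CBFs) lead to flows that are feasible at all times. Allibhoy and Cortés designed such flows for nonlinear programs [1] and variational inequalities [2], and Mestres and Cortés treated distributed optimization [12]. For games, Meng, Li and Pavel [11] proposed a distributed CBF-based dynamics. Their main result, [11, Theorem 1], states that it is safe and converges to the variational GNE when the gain satisfies $\alpha>\theta^2/(4\mu)$, where $\theta$ and $\mu$ are the Lipschitz and strong monotonicity constants of the game.

Their proof, the only one we know, has four stages. A sensitivity theorem for quadratic programs gives well-posedness, and a theorem on vector CBFs gives safety. The equilibria of the dynamics are then matched with the Karush–Kuhn–Tucker (KKT) points of the game. Finally, a trajectory and its two families of multipliers are compared with those of an equilibrium, and LaSalle's principle is applied.

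We show that a trajectory can be compared directly with the solution of the variational inequality. The paper makes three contributions:

1. We prove [11, Theorem 1] in full from the feasibility of $y=x+\dot x/\alpha$. The equilibrium analysis disappears, and the CBF theorem and LaSalle's principle are each replaced by one integration. The whole proof consists of Lemmas 1 and 2 and Theorem 1 below.
2. We deduce the partial-information and multi-integrator results of [11], the former under a weaker gain condition and the latter with a needed condition on the initial derivatives.
3. We lower the bound on the gain to $(\theta^2-\mu^2)/(4\mu)$ and show that this constant is optimal.

Several ingredients are borrowed. The argument is modeled on the analysis of the centralized gradient projection flow by Antipin [3] and Bolte [5], where the look-ahead point is feasible because it is a projection. Testing a variational inequality at a predicted point and adding the optimality condition of that point is standard for projection methods; see He [9]. Lemma 1 is the constraint-mismatch reformulation of [6] and [12, Proposition 4.1], used here for analysis instead of design. From [11] we keep the quadratic shape of the Lyapunov function, the check that the quadratic program is strictly convex, and the summation of its optimality conditions over the players.

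Section 2 fixes the setting, and Section 3 contains the proof. Sections 4 and 5 treat partial information and multi-integrators. Section 6 gives an example, and Section 7 concludes.

*Notations:* Inequalities between vectors hold entrywise, and $a\perp b$ stands for $a^\top b=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_N$ for the all-ones vector and $\otimes$ for the Kronecker product. The operators $\operatorname{col}$ and $\operatorname{diag}$ form stacked vectors and block-diagonal matrices.

## 2 Preliminaries and game setup

### 2.1 Preliminary concepts

*Graph theory.* Let $\mathcal L$ be the Laplacian of a connected, weighted, undirected graph on $N$ nodes, and let $L=\mathcal L\otimes I_m$. Then $L$ is symmetric and positive semidefinite, with kernel $\{\mathbf 1_N\otimes u: u\in\mathbb R^m\}$. Its range therefore consists of the vectors whose $N$ blocks sum to zero.

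*Quadratic programs.* Let $M\succ0$. By completing the square, the minimizer of $\frac12\lambda^\top M\lambda+\lambda^\top q$ over $\lambda\ge0$ is the projection of $-M^{-1}q$ onto the nonnegative orthant in the norm defined by $M$. Projections are nonexpansive, so the minimizer is a globally Lipschitz function of $q$. It is characterized by the first-order condition

$$0\le\lambda\perp M\lambda+q\ge0. \tag{1}$$

### 2.2 Game setup

Player $i\in\{1,\dots,N\}$ has a decision $x_i\in\mathbb R^{n_i}$ and a cost $J_i(x_i,x_{-i})$. The profile $x=\operatorname{col}\{x_i\}\in\mathbb R^n$ is required to lie in

$$\mathcal X=\{x: Gx\le H\},\qquad G=[\,g_1\ \cdots\ g_N\,],\qquad H=\textstyle\sum_i h_i,$$

where $g_i\in\mathbb R^{m\times n_i}$ and $h_i\in\mathbb R^m$ are private to player $i$. We write

$$F=\operatorname{col}\{\nabla_{x_i}J_i\},\qquad G_d=\operatorname{diag}\{g_i\},\qquad H_s=\operatorname{col}\{h_i\}.$$

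The assumptions are those of [11], and they are in force throughout.

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $x_i$, Slater's condition holds for $\mathcal X$, and $G$ has full row rank.

**Assumption 2.** There are $\mu,\theta>0$ such that, for all $x,p\in\mathbb R^n$,

$$(F(x)-F(p))^\top(x-p)\ge\mu\|x-p\|^2,\qquad \|F(x)-F(p)\|\le\theta\|x-p\|.$$

**Assumption 3.** The players communicate over a connected undirected graph, with Laplacian $\mathcal L$.

The variational GNE (v-GNE) is the point $x^*\in\mathcal X$ that satisfies

$$F(x^*)^\top(p-x^*)\ge0\qquad\text{for all }p\in\mathcal X. \tag{2}$$

It is well defined, because a variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [8, Theorem 2.3.3].

## 3 Control barrier function-based GNE seeking

### 3.1 The distributed algorithm

For a gain $\alpha>0$, the dynamics of [11], with $z,\lambda\in\mathbb R^{Nm}$, is

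$$\dot x=-F(x)-G_d^\top\lambda,\qquad \dot z=L\lambda,\qquad \lambda=\operatorname*{arg\,min}_{\lambda\ge0}\ \tfrac12\lambda^\top M\lambda+\lambda^\top q, \tag{3}$$

where

$$M=G_dG_d^\top+L,\qquad q=G_dF(x)-\alpha(G_dx-H_s)+Lz.$$

In the distributed form, each player minimizes over its own block $\lambda_i$. This is the same system, since (1) splits into blocks.

We describe both the constraint set and the dynamics through the vector of local slacks

$$s(p,v)=Lv-\alpha(G_dp-H_s),\qquad p\in\mathbb R^n,\ v\in\mathbb R^{Nm}.$$

**Lemma 1.** *A point $p$ lies in $\mathcal X$ if and only if $s(p,v)\ge0$ for some $v$.*

**Proof.** As $v$ varies, $s(p,v)$ runs through all vectors whose blocks sum to $\alpha(H-Gp)$. One of these vectors is nonnegative exactly when that sum is nonnegative. $\square$

**Lemma 2.** *From every initial condition, (3) has a unique solution on $[0,\infty)$. Along it, the look-ahead point $y=x+\dot x/\alpha$ satisfies*

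$$0\le\lambda\perp s(y,z+\lambda)\ge0. \tag{4}$$

*In particular, $y(t)\in\mathcal X$ for all $t\ge0$.*

**Proof.** If $w^\top Mw=0$, then $w=\mathbf 1_N\otimes u$ and $G^\top u=G_d^\top w=0$, so $w=0$ by the rank assumption. Hence $M\succ0$, and by Section 2.1 the vector field of (3) is globally Lipschitz. This gives the solution. Next,

$$M\lambda+q=L(z+\lambda)-G_d\dot x-\alpha(G_dx-H_s)=s(y,z+\lambda),$$

so (4) is (1). The last claim follows from Lemma 1. $\square$

### 3.2 Convergence analysis

The following theorem contains [11, Theorem 1].

**Theorem 1.** *Consider dynamics (3) under Assumptions 1–3, with arbitrary $z(0)$.*

*(i) If $x(0)\in\mathcal X$, then $x(t)\in\mathcal X$ for all $t\ge0$.*

*(ii) If $\alpha>\theta^2/(4\mu)$, then $x(t)\to x^*$ from every $x(0)\in\mathbb R^n$.*

**Proof.** (i) Solving $\dot x=\alpha(y-x)$ gives

$$x(t)=e^{-\alpha t}x(0)+\int_0^t\alpha e^{-\alpha(t-\tau)}y(\tau)\,d\tau. \tag{5}$$

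This is an average of points of $\mathcal X$ with total weight one, so $Gx(t)\le H$.

(ii) By Lemma 1, fix $v$ with $s(x^*,v)\ge0$. Put $\tilde x=x-x^*$ and $\tilde F=F(x)-F(x^*)$. In the first line below, the first term is nonnegative by (4), and the second is nonnegative by (2), since $y\in\mathcal X$:

$$\begin{aligned}
0&\le\lambda^\top\big[s(x^*,v)-s(y,z+\lambda)\big]+\alpha F(x^*)^\top(y-x^*)\\
&=-\lambda^\top L(z-v+\lambda)+\alpha\big(G_d^\top\lambda+F(x^*)\big)^\top(y-x^*)\\
&=-\dot z^\top(z-v)-\lambda^\top L\lambda-(\dot x+\tilde F)^\top(\dot x+\alpha\tilde x).
\end{aligned}$$

With $V=\frac\alpha2\|\tilde x\|^2+\frac12\|z-v\|^2$, this reads

$$\dot V+\lambda^\top L\lambda\le-\|\dot x\|^2-\tilde F^\top\dot x-\alpha\tilde F^\top\tilde x. \tag{6}$$

By Assumption 2 and $\theta^2<4\alpha\mu$, the right-hand side is at most

$$-\|\dot x\|^2+\theta\|\dot x\|\|\tilde x\|-\alpha\mu\|\tilde x\|^2\le-\varepsilon\big(\|\dot x\|^2+\|\tilde x\|^2\big) \tag{7}$$

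for some constant $\varepsilon>0$. Since $V\ge0$ and $L\succeq0$, integrating shows that $\tilde x$ and $\dot x$ are square integrable on $[0,\infty)$. Thus $\|\tilde x\|^2$ has an integrable derivative $2\tilde x^\top\dot x$, so it has a limit. The limit is zero because $\|\tilde x\|^2$ is integrable. $\square$

**Remark 1.** The Lyapunov function of [11] is centered at an equilibrium $(\bar x,\bar z)$ of (3). One must then show that $\bar x=x^*$, which is [11, Lemma 4], and that an equilibrium exists, which is left implicit there. Our center $(x^*,v)$ need not be an equilibrium: $v$ only records that $x^*$ is feasible. The optimality of $x^*$ enters once, through (2) at $p=y$, and this is why no multiplier of the game appears.

**Remark 2.** Any part of $\tilde F^\top\dot x$ in (6) that is the derivative of a nonnegative function can be moved into $V$. For instance, Assumption 2 gives $\|\tilde F-\mu\tilde x\|^2\le(\theta^2-\mu^2)\|\tilde x\|^2$. Adding $\frac\mu2\|\tilde x\|^2$ to $V$ therefore replaces $\theta$ by $\sqrt{\theta^2-\mu^2}$ in (7). Hence Theorem 1(ii) holds for all $\alpha>(\theta^2-\mu^2)/(4\mu)$.

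The proof of the main theorem is complete, and the rest of the paper gives consequences and complements. First, the facts about equilibria that precede the theorem in [11] now follow from it.

**Corollary 1.** *Let $\alpha>\theta^2/(4\mu)$. Every solution of (3) converges to an equilibrium, and $\dot x\to0$. At every equilibrium, $x=x^*$ and $\lambda=\mathbf 1_N\otimes\underline\lambda$, where*

$$F(x^*)+G^\top\underline\lambda=0,\qquad 0\le\underline\lambda\perp H-Gx^*\ge0.$$

**Proof.** An equilibrium is a constant solution, so $x=y=x^*$ there by Theorem 1(ii). Moreover, $\dot z=0$ gives $\lambda=\mathbf 1_N\otimes\underline\lambda$. The displayed conditions then follow from $\dot x=0$ and from summing the blocks in (4).

Now take any solution. It is bounded because $V$ is nonincreasing. The vector field is Lipschitz, so $(\dot x,\dot z)$ is bounded and hence Lipschitz in $t$. It is also square integrable, by (6), (7) and $\|\dot z\|^2\le\|L\|\,\lambda^\top L\lambda$. A uniformly continuous integrable function tends to zero (Barbalat's lemma [10, Lemma 8.2]), so $\|\dot x\|^2+\|\dot z\|^2\to0$.

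Let $\bar z$ be a cluster point of $z(t)$. By continuity, $(x^*,\bar z)$ is an equilibrium, and (4) gives $s(x^*,\bar z)\ge0$. We may thus take $v=\bar z$. Then $V$ is nonincreasing and tends to zero along a sequence of times, so $z\to\bar z$. $\square$

## 4 Safe GNE seeking under partial information

### 4.1 The distributed algorithm

Player $i$ now holds an estimate $\mathbf x_i\in\mathbb R^n$ of the whole profile, whose $i$th block $x_i=\mathcal R_i\mathbf x_i$ is its actual decision. Let $\mathbf x=\operatorname{col}\{\mathbf x_i\}$ and $\mathcal R=\operatorname{diag}\{\mathcal R_i\}$, so that $x=\mathcal R\mathbf x$ and $\mathcal R\mathcal R^\top=I_n$. With $\mathbf L=\mathcal L\otimes I_n$ and $c>0$, set

$$\mathbf F(\mathbf x)=\operatorname{col}\{\nabla_{x_i}J_i(\mathbf x_i)\},\qquad \mathbf F_a(\mathbf x)=\mathcal R^\top\mathbf F(\mathbf x)+c\mathbf L\mathbf x.$$

The partial-information dynamics of [11] is (3) after the substitution

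$$(x,\ F,\ g_i)\ \longmapsto\ (\mathbf x,\ \mathbf F_a,\ g_i\mathcal R_i). \tag{8}$$

The $i$th block of $\mathbf F$ is $\theta$-Lipschitz in $\mathbf x_i$, so $\mathbf F$ has a Lipschitz constant $\theta_1\le\theta$. Let $\sigma_2$ and $\sigma_{\max}$ be the second smallest and the largest eigenvalue of $\mathcal L$. As in [11], $c$ is chosen large enough that

$$\Psi=\begin{bmatrix}\frac{\mu}{N}&-\frac{\theta+\theta_1}{2\sqrt N}\\[2pt]-\frac{\theta+\theta_1}{2\sqrt N}&c\sigma_2-\theta_1\end{bmatrix}$$

has smallest eigenvalue $\bar\mu>0$.

### 4.2 Convergence analysis

The next result contains [11, Theorem 2], which requires $\alpha>(\theta_1+c\sigma_{\max})^2/(4\bar\mu)$.

**Theorem 2.** *Consider dynamics (3) with the substitution (8), under Assumptions 1–3. If $\alpha>\theta_1^2/(4\bar\mu)$ and $x(0)\in\mathcal X$, then $x(t)\in\mathcal X$ for all $t\ge0$, and $\mathbf x(t)\to\mathbf x^*=\mathbf 1_N\otimes x^*$.*

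**Proof.** The map $\mathbf F_a$ is Lipschitz, $G\mathcal R$ has full row rank, and

$$\mathbf F_a(\mathbf x^*)^\top(\mathbf p-\mathbf x^*)=F(x^*)^\top(\mathcal R\mathbf p-x^*)\ge0\qquad\text{whenever }\mathcal R\mathbf p\in\mathcal X.$$

No other property of the game was used to derive Theorem 1(i) and (6), so both hold after (8).

We next recall the monotonicity estimate of [13, Lemma 3], with its proof. Write $\tilde{\mathbf x}=\mathbf x-\mathbf x^*=\mathbf 1_N\otimes p+\eta$ with $\eta\perp\ker\mathbf L$. Then $\mathbf F(\mathbf x)=F(x^*+p)+b$ with $\|b\|\le\theta_1\|\eta\|$, and

$$\begin{aligned}
\tilde{\mathbf x}^\top\big(\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*)\big)
&=(p+\mathcal R\eta)^\top\big(F(x^*+p)-F(x^*)+b\big)+c\,\eta^\top\mathbf L\eta\\
&\ge\mu\|p\|^2-(\theta+\theta_1)\|p\|\|\eta\|+(c\sigma_2-\theta_1)\|\eta\|^2\\
&\ge\bar\mu\big(N\|p\|^2+\|\eta\|^2\big)=\bar\mu\|\tilde{\mathbf x}\|^2.
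\end{aligned}$$

As in Remark 2, we move the term $c\,\tilde{\mathbf x}^\top\mathbf L\dot{\mathbf x}$ of (6) to the left, and obtain

$$\frac{d}{dt}\Big(V+\frac c2\tilde{\mathbf x}^\top\mathbf L\tilde{\mathbf x}\Big)\le-\|\dot{\mathbf x}\|^2+\theta_1\|\dot{\mathbf x}\|\|\tilde{\mathbf x}\|-\alpha\bar\mu\|\tilde{\mathbf x}\|^2.$$

Since $\theta_1^2<4\alpha\bar\mu$, the integration that follows (7) gives $\tilde{\mathbf x}\to0$. $\square$

**Remark 3.** If $c=\kappa/\sigma_2$ for a fixed, sufficiently large $\kappa$, the bound on $\alpha$ is the same for all connected graphs on $N$ nodes. The bound in [11] grows with $\sigma_{\max}/\sigma_2$.

## 5 Equilibrium seeking with multi-integrator agents

### 5.1 Coordinate transformation

For agents $x^{(r)}=u$ with $r\ge2$, the coordinates of [11] are iterated look-ahead points:

$$\zeta^0=x,\qquad \zeta^k=\zeta^{k-1}+\dot\zeta^{k-1}/\alpha_k,\qquad \alpha_k>0,\quad 1\le k\le r-1.$$

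Consequently,

$$\prod_{k=1}^{r-1}\Big(1+\frac1{\alpha_k}\frac d{dt}\Big)\dot x=\dot\zeta^{r-1}. \tag{9}$$

The left-hand side contains $u$ with a nonzero coefficient. The input is chosen so that $(\zeta^{r-1},z)$ obeys (3) with a gain $\alpha_r$.

### 5.2 Convergence analysis

**Theorem 3.** *Under Assumptions 1–3, let $\alpha_r>\theta^2/(4\mu)$.*

*(i) The state $x^d=(\dot x,\dots,x^{(r-1)})$ is input-to-state stable with respect to $\dot\zeta^{r-1}$. From every initial condition, $\zeta^{r-1}\to x^*$, $x^d\to0$ and $x\to x^*$.*

*(ii) If $\zeta^k,\dots,\zeta^{r-1}$ start in $\mathcal X$, they remain in $\mathcal X$. For $k=0$, this gives $x(t)\in\mathcal X$ for all $t\ge0$.*

**Proof.** (i) Equation (9) is a linear system with state $x^d$, input $\dot\zeta^{r-1}$ and eigenvalues $-\alpha_1,\dots,-\alpha_{r-1}$, so it is input-to-state stable. Corollary 1 gives $\zeta^{r-1}\to x^*$ and $\dot\zeta^{r-1}\to0$, whence $x^d\to0$. Since $\zeta^{r-1}-x$ is linear in $x^d$, also $x\to x^*$.

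(ii) Theorem 1(i) applies to $\zeta^{r-1}$. Formula (5), with $(\zeta^{j-1},\zeta^j,\alpha_j)$ in place of $(x,y,\alpha)$, passes feasibility from $\zeta^j$ to $\zeta^{j-1}$. $\square$

**Remark 4.** The statement of [11, Theorem 3] asks only that $x(0)\in\mathcal X$. This does not suffice for safety: if $x(0)$ lies on the boundary and $\dot x(0)$ points outward, then $x$ leaves $\mathcal X$ under any input. The condition in (ii) is the usual one for high-order CBFs [14].

## 6 An example

We show that the constant in Remark 2 cannot be reduced. Let $0<\alpha<(\theta^2-\mu^2)/(4\mu)$, and define the positive numbers

$$\nu=\tfrac12\sqrt{\theta^2-\mu^2},\qquad \delta=\nu^2-\alpha\mu,\qquad \ell=\frac{\nu^2(\alpha+\mu)}{\delta},\qquad g=\sqrt{\frac{\ell(\mu^2+\nu^2)}{\delta}}.$$

Take three players with scalar decisions, on a triangle with edge weights $\ell/3$. Let $g_k=g$, $h_k=0$ and, with indices modulo 3,

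$$J_k=\frac\mu2x_k^2+\frac{2\nu}{\sqrt3}\,x_k(x_{k-1}-x_{k+1})-x_k.$$

Then $F(x)=(\mu I+K)x-\mathbf 1_3$, where $K$ is skew-symmetric with norm $2\nu$. Assumptions 1–3 hold with the given $\mu$ and $\theta$, and $x^*=0$.

The vector $\xi=\operatorname{col}\{e^{2\pi\mathrm ik/3}\}$ satisfies $\mathbf 1_3^\top\xi=0$, $K\xi=-2\mathrm i\nu\xi$ and $L\xi=\ell\xi$. With $\phi(t)=a\,e^{\mathrm i\nu t}\xi$ and $\beta=-(\mu-\mathrm i\nu)/g$, put

$$x=\operatorname{Re}\phi,\qquad \lambda=\frac{\mathbf 1_3}{g}+\operatorname{Re}(\beta\phi),\qquad z=\operatorname{Re}\frac{\ell\beta\phi}{\mathrm i\nu}.$$

The two differential equations in (3) hold by substitution. Moreover,

$$\beta\Big(\ell+\frac{\ell^2}{\mathrm i\nu}\Big)=-\frac{\beta\ell}{\delta}(\mu+\mathrm i\nu)(\alpha+\mathrm i\nu)=g(\alpha+\mathrm i\nu),$$

so $s(y,z+\lambda)=L(z+\lambda)-g(\dot x+\alpha x)=0$. For small $a>0$ we have $\lambda>0$, so $\lambda$ satisfies (1) and is the minimizer in (3). This solution is feasible, periodic and nonconstant, and hence does not converge to $x^*$.

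## 7 Conclusion

We derived both the safety and the convergence of the CBF-based dynamics of [11] from the feasibility of its look-ahead point. The same inequality handled partial information and multi-integrator agents, and gave the optimal constant in the full-information gain condition.

The argument uses that the constraints are affine. For nonlinear constraints, the look-ahead point satisfies only their linearization, so the proof would have to be adapted. We have also not determined the optimal gain condition under partial information.
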